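\documentclass[11pt,a4paper]{article}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Almost Sure Non-Convergence of the Index Information Algorithm
with Local Tuning on Problems with Active Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The index information algorithm with local tuning of Sergeyev, Pugliese,
and Famularo is known to converge when its reliability parameter $r$
exceeds a constant times $1/\xi$, where $\xi$ is a very small safeguard.
It is asked here whether moderate values of $r$ suffice at least for easy
problems, such as linear programs. The answer is negative in every
dimension $N\ge2$. Let the objective function have a nonzero gradient at
the solution, and let the feasible region satisfy a cone condition there.
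For almost every position of the solution and for
$r_0\le r\le\kappa/\xi$, the algorithm working on a random serpentine
Peano curve almost surely leaves a ball around the solution without
trials. At certain acute corners of the feasible region it fails for
every $r>1$ once $\xi$ is small. Both kinds of failure also occur on the
Hilbert curve if the trial points are slightly perturbed at random. Thus,
the order $1/\xi$ is necessary for typical problems with active
constraints.
\end{abstract}

\section{Introduction}

Information algorithms treat a multidimensional Lipschitz problem by
restricting it to a space-filling curve (see \cite{SS}). Partially defined
constraints are handled by the index scheme \cite{StM}, and the search is
accelerated by local tuning \cite{Se95,SeM}, which estimates a separate
H\"older constant for each interval. The three techniques were combined by
Sergeyev, Pugliese, and Famularo in \cite{SPF}.

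Their method has a reliability parameter $r>1$ and a lower bound $\xi>0$
for the local estimates. It is proved in \cite[Theorems 2 and 3]{SPF} that
the solution is a limit point of the trials if $r$ exceeds a constant
proportional to $1/\xi$. The experiments in that paper use $\xi=10^{-8}$
and $2.2\le r\le3.35$. Such a gap is to be expected for general Lipschitz
problems, since a narrow basin can be hidden in any region that a method
neglects (see \cite{SB}). One would hope, however, that it disappears when
there is nothing to hide. Local tuning is indeed proposed in \cite{SPF} as
a substitute for a final local search. Does the method solve convex
problems, or at least linear programs, with $r$ independent of $\xi$?

Tables 1 and 2 of \cite{SPF} give a reason for asking. Test problems 2 and
3 have boundary solutions, with values about $-1.48$ and $-59.59$. The
tuned method returns $-1.438$ and $-59.34$. With a ten times smaller
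tolerance it returns $-1.439$ and $-59.34$.

In this paper the following is proved for almost every position of the
solution.
\begin{enumerate}
\item[(i)] Let the objective function have a nonzero gradient at the
solution, and let the feasible region satisfy a cone condition there. If
$r_0\le r\le\kappa/\xi$, the unchanged algorithm fails on almost every
serpentine Peano curve. It comes within distance $\varepsilon$ of the
solution with probability $O(\varepsilon^\theta)$, uniformly over all
sufficiently fine approximations of the curve.
\item[(ii)] It also fails almost surely on the Hilbert curve if each trial
is moved at random by at most a fraction $\sigma$ of its interval and
$1/\sigma\le r\le\kappa/\xi$.
\item[(iii)] If the gradients of the first two active constraints have
opposite signs and are in general position, then failure occurs in both
settings for every $r>1$, provided that $\xi$ and $\sigma$ are small.
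\end{enumerate}

The cause lies in the combination of the three techniques. When a feasible
trial has two infeasible neighbours, the index scheme supplies no
difference quotient there. Local tuning then takes a tiny estimate, and
both adjacent intervals can be abandoned for ever. In the univariate
theory \cite{SeM,SKK} this cannot happen at small scales if the feasible
region is a finite union of nondegenerate intervals. A space-filling
curve, in contrast, leaves and re-enters even a half-space at all scales.

Known non-convergence results for derivative-free methods include
McKinnon's examples for the Nelder--Mead method \cite{McK} and the theory
of Huang and Zhang \cite{HZ}, in which probabilistic direct search fails
on convex functions with positive probability. For information algorithms
we know only of the obstruction in \cite{SB}, where the problem is built
against the method. Here the problem is fixed in advance and may be linear.
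Serpentine curves go back to Wunderlich \cite{Wu} (see \cite{Ha} for higher
dimensions), and they are randomized below in the manner of Owen's
scrambling \cite{Ow}. Lemma~\ref{phase} uses the independence of the bases
2 and 3 in the spirit of Cassels \cite{Ca} and Schmidt \cite{Sc}.

Section 2 describes the curves and the algorithm. Statements (i) and (ii)
are proved in Section 3, and statement (iii) in Section 4. Section 5 sums
up and lists the cases that remain open.

\section{Theoretical background and the algorithm}

Let $N\ge2$ and $D=[0,1]^N$. The problem is to find
\[
\varphi^*=\varphi(y^*)=\min\{\varphi(y):y\in Q_{m+1}\},\qquad
Q_1=D,\quad Q_{j+1}=\{y\in Q_j:G_j(y)\le0\}.
\]
Here $\varphi=G_{m+1}$, and each $G_j$ is Lipschitz on $Q_j$ with constant
$L$. The solution $y^*$ is assumed to be unique.

Fix a base $B\in\{2,3\}$. The {\it cubes} of level $n$ are the closed cells
of the grid in $D$ with step $B^{-n}$. The {\it intervals} of level $n$
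are those of the grid in $[0,1]$ with step $B^{-Nn}$. Subcubes of the next
level are called {\it children}. A {\it Peano-type curve} is a continuous
map $y:[0,1]\to D$ taking the intervals of each level onto distinct cubes
of that level, and their ends to vertices. Denote by $I(K)$ the interval of
a cube $K$. Two points at distance at most $B^{-Nn}$ lie in equal or
adjacent intervals of level $n$. Hence the functions $g_j(x)=G_j(y(x))$
satisfy, on their domains,
\begin{equation}
|g_j(x)-g_j(x')|\le H|x-x'|^{1/N},\qquad H=6\sqrt N L. \label{holder}
\end{equation}

The images of the ends of $I(K)$ are the {\it gates} of $K$, and its other
vertices will be called {\it free}. The child at a free vertex is visited
neither first nor last. Such a vertex has exactly one preimage in $I(K)$,
and this preimage is an interior point.

The Hilbert curve, in the $N$-dimensional form of Butz (see \cite{Ha}), is
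a Peano-type curve with $B=2$. Its rescaled restrictions to cubes form a
finite set.

{\it Serpentine curves} have $B=3$, start at the origin, and cross every
cube from a vertex to the opposite one. Label the children of $K$ by
$\{0,1,2\}^N$, counting from the entrance gate, and permute the entries of
the labels by a permutation $\pi_K$. The children are then visited in the
order of the reflected ternary Gray code. The position of a child in this
order is its {\it rank}. Identity permutations give Peano's original curve.
Two properties will be used.
\begin{enumerate}
\item[(S1)] The gates of a cube of level $n$ are the two vertices $v$ for
which all coordinates of $3^nv$ have the same parity, since crossing a cube
changes all the parities. So the gates do not depend on the permutations,
and a free vertex is free in all smaller cubes containing it.
\item[(S2)] A child lying in the middle of an edge, or at a free vertex,
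has a label with unequal entries. If $\pi_K$ is uniformly distributed, its
rank takes each value with probability at most $1/2$.
\end{enumerate}
The approximation $y_d$ is the broken line passing through the centre of
each cube $K$ of level $d$ at the midpoint of $I(K)$, and constant on the
two extreme half-intervals. Consecutive cubes share a facet. Therefore $y_d$
maps $I(K)$ into $K$ at all levels up to $d$, and (\ref{holder}) remains
true for it.

\begin{lemma}\label{free}
Consider the Hilbert curve or a serpentine curve. Let $e$ be an edge of a
cube $K$, and let $v$ be an end of $e$. At most two levels below $K$ there
is a subcube with an edge on $e$ whose vertex corresponding to $v$ is free.
\end{lemma}

{\bf Proof.} For $B=3$, one of any two adjacent children along $e$ is
suitable, by (S1). Let $B=2$, let $K''$ be the child at $v$, and let $K'$
be the other child on $e$. If neither $K$ nor $K'$ is suitable, then $v$ is
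a gate of $K$ and the midpoint $v'$ of $e$ is a gate of $K'$. Only $K'$ and
$K''$ contain $v'$, so the gates of $K''$ are $v'$ and $v$. The two
children of $K''$ on $e$ are thus its first and last ones, and they are not
consecutive. Hence the midpoint of $[v',v]$ is free in both. \eop

We now recall the algorithm of \cite{SPF}. The {\it index} $\nu(x)$ is the
number of the first constraint violated at $y(x)$, or $m+1$ if there is
none. A {\it trial} at $x$ returns $\nu(x)$ and $g_{\nu(x)}(x)$. The search
begins with $x^0=0$ and $x^1=1$.

\begin{description}
\item[Step 1.] Order the trials as $x_0<\dots<x_k$. Put $\nu_i=\nu(x_i)$
and $\Delta_i=(x_i-x_{i-1})^{1/N}$. Let $z_i=z(x_i)$ be $g_{\nu_i}(x_i)$ if
$\nu_i\le m$, and $g_{m+1}(x_i)-z_k^*$ otherwise, where $z_k^*$ is the best
feasible value found.

\item[Step 2.] Let $\mu_j$ be the largest quotient
$|z(x)-z(x')|/|x-x'|^{1/N}$ over pairs of trials of index $j$, or $0$ if
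there is no pair. Put $s_i=|z_i-z_{i-1}|/\Delta_i$ if $\nu_i=\nu_{i-1}$,
and $s_i=0$ otherwise, with $s_0=s_{k+1}=0$. Let $\lambda_i$ be the largest
of the following numbers: $s_i$; $s_{i-1}$ if $\nu_{i-1}\ge\nu_i$;
$s_{i+1}$ if $\nu_i\ge\nu_{i-1}$. With $j=\max\{\nu_{i-1},\nu_i\}$, set
\[
M_i=\max\{\lambda_i,\ \mu_j\Delta_i/X_j^{\max},\ \xi\},
\]
where $X_j^{\max}$ is the largest $\Delta_i$ among intervals with this
value of $j$.

\item[Step 3.] Select the leftmost interval $[x_{t-1},x_t]$ maximizing
\[
R_i=\begin{cases}
\Delta_i+\dfrac{(z_i-z_{i-1})^2}{r^2M_i^2\Delta_i}
-\dfrac{2(z_i+z_{i-1})}{rM_i},&\nu_i=\nu_{i-1},\\[8pt]
2\Delta_i-4z_i/(rM_i),&\nu_i>\nu_{i-1},\\[2pt]
2\Delta_i-4z_{i-1}/(rM_i),&\nu_i<\nu_{i-1}.
\end{cases}
\]

\item[Step 4.] Split it by a trial at its midpoint if
$\nu_t\ne\nu_{t-1}$, and otherwise at
\[
x^{k+1}=\frac{x_t+x_{t-1}}2-
\operatorname{sign}(z_t-z_{t-1})\frac{|z_t-z_{t-1}|^N}{2rM_t^N}.
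\]
Return to Step 1.
\end{description}

The stopping rule is omitted, as it can only shorten the run. Put
\[
\bar z=\lim_k z_k^*,\qquad \rho=\inf_k\|y(x^k)-y^*\|,
\]
with $\bar z=+\infty$ if no trial is feasible. By compactness, $\rho>0$
implies $\bar z>\varphi^*$. Two models are considered.
\begin{enumerate}
\item[(M1)] The curve is serpentine, the permutations $\pi_K$ are
independent and uniform, and the algorithm is unchanged. We set $\sigma=0$.
\item[(M2)] The curve is Hilbert's, and $U_k(x_t-x_{t-1})$ is added to the
point $x^{k+1}$. The $U_k$ are independent and uniform on
$[-\sigma,\sigma]$, where $0<\sigma<(r-1)/(2r)$.
\end{enumerate}
Since $s_t\le M_t$, the point of Step 4 is within $(x_t-x_{t-1})/(2r)$ of
the midpoint. So each part of a split interval has at least the fraction
\[
\omega=(r-1)/(2r)-\sigma
\]
of its length. In (M2), let $Z$ be an interval with $|Z|<\ell$. Given any
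finite history,
\begin{equation}
\Prob\{\mbox{a later split of an interval of length}\ge\ell
\mbox{ falls in }Z\}\le\frac{|Z|}{\sigma\omega\ell}. \label{hit}
\end{equation}
Indeed, such an interval has an end of $Z$ in its interior. These intervals
form two nested sequences whose lengths $\ell'$ decrease at least by the
factor $1-\omega$, and each split contributes at most $|Z|/(2\sigma\ell')$.

\begin{lemma}\label{freeze}
Suppose that a feasible trial has been made, and let $u$ be a trial of
index $j$ with $z(u)\ge\zeta>0$.
\begin{enumerate}
\item[(a)] Let an interval adjacent to $u$ have $\Delta_i\ge\Delta$ and
contain no point of index greater than $j$. Then from this iteration on
$X_j^{\max}\ge\min\{\Delta,\ \omega\zeta/(r\max\{H,\xi\})\}$.
\item[(b)] Let both neighbours of $u$ have index less than $j$, let both
adjacent intervals have $\Delta_i\le\Delta$, and let $X_j^{\max}\ge X$ from
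this iteration on. If $\zeta\ge r\Delta\max\{\xi,H\Delta/X\}$, then neither
interval is ever split.
\end{enumerate}
\end{lemma}

{\bf Proof.} An interval adjacent to the best feasible trial has
characteristic $2\Delta_i$ or $\Delta_i(1-s_i/(rM_i))^2$, which is
positive. So only intervals with $R_i>0$ are split. If $u$ is an end of an
interval whose other end has index at most $j$, then
$R_i\le2\Delta_i-2z(u)/(rM_i)$. As $z(u)$ never decreases, this interval
can be split only if
\begin{equation}
\zeta<rM_i\Delta_i. \label{split}
\end{equation}
Since $M_i\le\max\{H,\xi\}$, part (a) follows by applying (\ref{split}) to
the successive intervals adjacent to $u$ on the given side. In (b), both
intervals have $\lambda_i=0$ as long as neither is split, whatever happens
elsewhere. Thus $M_i\le\max\{\xi,H\Delta/X\}$, and (\ref{split}) fails.
\eop

From now on $y^*$ is assumed to lie on the boundary of no cube, which
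excludes a null set. Let $K_n$ be the cube of level $n$ containing $y^*$,
and let $I_n=I(K_n)$. These intervals shrink to the unique preimage $x^*$
of $y^*$. In (M1), let $\mathcal G_n$ be the $\sigma$-field generated by
the $\pi_K$ with $K\not\subset K_n$. It determines $I_n$ and the curve
outside the interior of $I_n$. Hence it determines the run up to and
including the position of the first trial in that interior. The same holds
for $y_d$ if $n\le d$.

\section{Non-convergence conditions}

The following assumption is made in this section.
\begin{enumerate}
\item[(A1)] There are a vector $c\ne0$ and a nonempty open cone $V$ such
that $y^*+v$ is feasible for all small $v\in V$, and
$\varphi(y^*+v)=\varphi^*+c\cdot v+o(\|v\|)$ for feasible $y^*+v$.
\end{enumerate}
Optimality gives $c\cdot v>0$ on $V$. A suitable cone exists if the
feasible region is convex with nonempty interior, or if the
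Mangasarian--Fromovitz condition holds at $y^*$.

The proof has two parts. First, a pattern of four trials is found that
activates Lemma~\ref{freeze}(b). It is then shown that the algorithm
reproduces this pattern with probability bounded below at a positive
proportion of the scales.

\begin{lemma}\label{pattern}
Let $\hat y$ be Peano's curve or a rescaled restriction of the Hilbert
curve to a cube. There are points $u_0,u,x^\circ\in(0,1)$, a number $h>0$,
and an interval $W\subset\mathbb R$ with the following properties.
\begin{enumerate}
\item[(a)] The point $u_0$ is an end of $W$. The interval
$[u-h,u+h]\subset(0,1)$ is obtained from $W$ by repeated bisection, and
$0<|x^\circ-u|<h$.
\item[(b)] The vectors $v(x)=\hat y(x)-\hat y(x^\circ)$ satisfy
\[
v(u),\,v(u_0)\in V,\qquad c\cdot v(u)>c\cdot v(u_0),\qquad
c\cdot v(u\pm h)<0.
\]
\end{enumerate}
\end{lemma}

{\bf Proof.} Take $f\in V$ without zero coordinates. Let $\epsilon_i$ be
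the sign of $c_i$ if $c_i\ne0$, and the sign of $f_i$ otherwise. Choose $l$
with $c_l=0$ if possible, and with $c_lf_l>0$ if not. Then
$\epsilon_lf_l>0$, and $c$ is not parallel to the $l$-th axis. Hence there
is $f'\in V$ with $\epsilon_lf'_l>\epsilon_lf_l$ and $c\cdot f'<c\cdot f$.
Let $O$ be the orthant given by $\epsilon_iv_i\le0$ for all $i$. Take $w$
with $w_l=-f_l$ and with the other $\epsilon_iw_i$ large and negative. Then
$w,\,w+f\in O$ and $w+f'\notin O$.

By Lemma~\ref{free}, some cube $K$ in the interior of $D$ has a free vertex
$\bar v$ with $K\subset\bar v+O$. Let $\bar x$ be its preimage in $I(K)$.
For small $t>0$ choose $x^\circ,u\in I(K)$ and $u_0\notin I(K)$ with
\[
\hat y(x^\circ)=\bar v+tw,\qquad \hat y(u)=\bar v+t(w+f),\qquad
\hat y(u_0)=\bar v+t(w+f').
\]
The first two relations in (b) hold. As $t\to0$, both $x^\circ$ and $u$
tend to $\bar x$. Along a subsequence, $u_0$ tends to a point
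$\bar u\ne\bar x$.

On $K$ we have $c\cdot y<c\cdot\bar v$ outside one facet $F$. We claim that
there are arbitrarily small numbers $\bar h=|\bar u-\bar x|/(2j+1)$, with
integer $j$, such that $\hat y(\bar x\pm\bar h)\notin F$. Let $h_0=B^{-Nn}$
be small. The two sets $\bar x\pm[h_0,2h_0]$ are covered by four intervals
of level $n$ inside $I(K)$. In each of their cubes, at most one eighth of
the subcubes of level $n+3$ meet $F$. So the unsuitable values in
$[h_0,2h_0]$ are covered by a bounded number of intervals of total length
at most $h_0/2$. The rest contains an interval of length at least a
constant times $h_0$, whereas the numbers $|\bar u-\bar x|/(2j+1)$ have
spacing $O(h_0^2)$ there. This proves the claim.

Fix such a $j$ with $\bar x\pm\bar h\in I(K)$, and put $h=|u_0-u|/(2j+1)$.
For small $t$ in the subsequence, continuity gives $c\cdot v(u\pm h)<0$ and
$0<|x^\circ-u|<h$. Let $W$ start at $u_0$, extend towards $u$, and have
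length $2^{j+1}h$. The interval $[u-h,u+h]$ lies at distance $2jh$ from
$u_0$, so (a) holds. \eop

The relations of the lemma are stable under small changes. Take a large
integer $P$ and a small $\tau>0$, and let $\hat K$ be a cube of level $P$
whose interval contains $x^\circ$. We may assume that this interval lies in
$(u-h+\tau,u+h-\tau)$ and misses $[u-\tau,u+\tau]$.

In the {\it coordinates of} $K_n$, the cube $K_n$ is rescaled to $D$ and
$I_n$ to $[0,1]$. We say that {\it the pattern occurs at level} $n$ if, in
these coordinates,
\begin{itemize}
\item the curve orders the cubes of level $P$ as $\hat y$ does, and
$K_{n+P}=\hat K$;
\item at some iteration there are consecutive trials $u'_-<u'<u'_+$ and a
trial $u'_0$, lying within $\tau$ of $u-h$, $u$, $u+h$, and $u_0$,
respectively.
\end{itemize}
The rescaled vectors from $y^*$ to the four trials are then close to those
of Lemma~\ref{pattern}(b). For suitable $P$ and $\tau$ the same relations
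hold for them, the inequalities with a margin $2\kappa>0$. The constants
$P,\tau,\kappa$ depend only on $c$ and $V$.

By (A1), there is $n_0$ such that for $n\ge n_0$ the trials $u'$ and $u'_0$
are feasible and
\begin{equation}
z(u')\ge g_{m+1}(u')-g_{m+1}(u'_0)\ge\kappa B^{-n}. \label{gap}
\end{equation}
For such $n$ the trials $u'_\pm$ are infeasible, since otherwise their
values would be below $\varphi^*$.

\begin{lemma}\label{twice}
Let $r\xi\le\kappa$. There is a non-random $n_1$ such that, if the pattern
occurs at levels $n\ge n_0$ and $n'\ge n+n_1$, then no trial ever falls in
$I_{n'+P}$.
\end{lemma}

{\bf Proof.} Take $n_1\ge P$. At the first occurrence $I_{n+P}$ contains no
trial, so the second occurrence comes later. From the first one on,
Lemma~\ref{freeze}(a) and (\ref{gap}) give $X^{\max}_{m+1}\ge C_1B^{-n}$,
with $C_1>0$ independent of $n$. Choose $n_1$ so that
$rHB^{-n_1}/C_1\le\kappa$. Then Lemma~\ref{freeze}(b) applies to the second
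occurrence, with $\Delta=B^{-n'}$ and $\zeta=\kappa\Delta$. \eop

Consider now (M1). Call a cube {\it standard} if it is entered at its
lowest vertex. A cube whose lowest vertex has even coordinates, in units of
its side, is standard. Indeed, consecutive cubes share a facet, so an even
number of cubes precede it. Thus every cube has a standard child.

An {\it edge step} passes to the child with digits $(1,0,\dots,0)$, counted
from the lowest vertex. Given integers $T$ and $J$, fix the following
{\it route} down from each cube. It consists of one edge step and $J$
periods. The $i$-th period consists of $T$ edge steps, one step to a
standard child $S_i$, and $P$ steps to the copy of $\hat K$ in $S_i$. The
route has length $\Lambda=1+J(T+1+P)$ and does not depend on the
permutations. A multiple $n$ of $\Lambda$ is a {\it marked} level if
$K_n,\dots,K_{n+\Lambda}$ is the route from $K_n$.

\begin{lemma}\label{phase}
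The numbers $T$ and $J$ can be chosen with the following property. Let $n$
be marked, and let $I_{n+1}$ and any interval
$[\alpha,\beta]\supset I_{n+1}$ be given. Then there are $i\le J$ and
values of $\pi_K$, for the cubes $K\subset K_{n+1}$ of level less than
$n+\Lambda$, such that in the coordinates of $S_i$:
\begin{enumerate}
\item[(a)] the curve orders the cubes of level $P$ as Peano's curve does;
\item[(b)] repeated bisection of $[\alpha,\beta]$ produces an interval
whose ends are within $\tau/2$ of the ends of $W$.
\end{enumerate}
\end{lemma}

{\bf Proof.} Put $\epsilon=\tau/(4|W|+4\tau)$ and
$\epsilon'=3^{-N}\epsilon/2$. Choose $\ell_0$, at distance less than
$\tau/4$ from $|W|$, such that the sequence $3^{Nj}/\ell_0$ is dense modulo
one. Take $T$ so large that $3^{NT}>|W|+\tau$ and that
\begin{equation}
3^{Nj}/\ell \bmod 1\in(\epsilon',2\epsilon') \label{frac}
\end{equation}
holds for $\ell=\ell_0$ and all $j$ in a set
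$\mathcal J\subset\{1,\dots,T\}$ with more than $1/\epsilon'$ elements.
These relations persist for $\ell$ in an open interval $U\ni\ell_0$, which
we take within $\tau/4$ of $|W|$.

We first adjust the length. In the coordinates of $S_1$ the length of
$[\alpha,\beta]$ exceeds $3^{NT}$. Passing from $S_i$ to $S_{i+1}$ adds the
irrational number $N(T+1+P)\log_23$ to its binary logarithm. All orbits of
an irrational rotation enter a given open arc within a bounded time. Hence
there is $J$, independent of $\alpha$ and $\beta$, such that for some
$i\le J$ repeated halving gives a length $\ell\in U$ in the coordinates of
$S_i$. We use these coordinates from now on.

Next we adjust the position. Fix the permutations of the earlier periods.
The distance from $\alpha$ to the left end of $I(S_i)$ is a constant plus
$\sum_{j=0}^T k_j3^{Nj}$, where $k_j$ is the rank of the cube of the route
$j$ levels above $S_i$. By (S1), each $k_j$ depends only on the permutation
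of the parent cube. By (S2), it can take two different values if $j\ge1$.

Switch the ranks $k_j$, $j\in\mathcal J$, from the smaller value to the
larger one, one at a time. By (\ref{frac}), each switch advances the
distance, modulo $\ell$, by an amount between $\epsilon'\ell$ and
$\epsilon\ell$. Altogether more than a full turn is made. At some stage,
therefore, a point of $\alpha+\ell\mathbb Z$ is within
$\epsilon\ell\le\tau/4$ of the left end of $W$. The next point of this
lattice is within $\tau/2$ of the right end. The interval between them has
$x^\circ$ in its interior, so it lies in $[\alpha,\beta]$. This gives (b).
Identity permutations inside $S_i$ give (a). \eop

\begin{theorem}\label{main}
There are positive constants $r_0,\kappa,\theta$ and a null set
$E\subset D$, depending only on $c$ and $V$, with the following property.
Suppose that (A1) holds, $y^*\notin E$, and $r_0\le r\le\kappa/\xi$. Then
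in model (M1) there is a constant $C$ such that
\begin{equation}
\Prob\{\rho<\varepsilon\}\le C\varepsilon^\theta
\quad\mbox{for all }\varepsilon>0. \label{tail}
\end{equation}
In particular, $\rho>0$ and $\bar z>\varphi^*$ almost surely. If $y_d$ is
used instead of $y$, then (\ref{tail}) holds for $\varepsilon\ge9^{-d}$,
with $C$ independent of $d$.
\end{theorem}

{\bf Proof.} For uniformly distributed $y^*$, the multiples of $\Lambda$
are marked independently with probability $3^{-N\Lambda}$. So outside a
null set $E$ the marked levels have density $\chi=3^{-N\Lambda}/\Lambda$.
By the Borel--Cantelli lemma we may also assume that
$\operatorname{dist}(y^*,\partial K_n)\ge9^{-n}$ for large $n$. Put
$r_0=16\cdot3^{N\Lambda}/\tau$. Then $\omega\ge1/4$.

At a marked level $n$ we prescribe permutations in two stages. Let $x'$ be
the first trial in the interior of $I_n$. It is $\mathcal G_n$-measurable.
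Using (S2), prescribe $\pi_{K_n}$ so that $x'$ is not in the interior of
$I_{n+1}$. Next, let $[\alpha,\beta]$ be the interval whose split gives the
first trial $x''$ in the interior of $I_{n+1}$. It is
$\mathcal G_{n+1}$-measurable and contains $I_{n+1}$. Prescribe the
permutations given for it by Lemma~\ref{phase}. If $x'$ or $x''$ does not
exist, prescribe identities at that stage.

Call $n$ {\it successful} if all these permutations have the prescribed
values. This event is $\mathcal G_{n+\Lambda}$-measurable. Its conditional
probability given $\mathcal G_n$ is at least $p_0=(N!)^{-3^{N\Lambda}}$.

Suppose that $n$ is successful and that some trial falls in
$I_{n+\Lambda}$. We show that the pattern occurs at the level of the cube
$S_i$ from Lemma~\ref{phase}. The trial $x''$ comes after $x'$, and is at
distance at least $\omega(\beta-\alpha)$ from all earlier trials. Hence
$\beta-\alpha\le4|I_n|$, which is at most $4\cdot3^{N\Lambda}$ in the
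coordinates of $S_i$.

By Lemmas~\ref{pattern} and~\ref{phase}, a chain of exact bisections of
$[\alpha,\beta]$ produces the four points of the pattern to within
$\tau/2$. Follow the same left and right choices with the actual splits.
Each split adds to the error at most $1/(2r)$ times the current length, and
these lengths have sum at most $4(\beta-\alpha)$. The added error is
therefore at most $8\cdot3^{N\Lambda}/r\le\tau/2$. In particular, every
interval of the actual chain contains $I_{n+\Lambda}$ in its interior, so
it is indeed split at some iteration. After the last split the pattern
occurs.

Now let $n$ be any large integer, and suppose that a trial falls in $I_n$.
The successful levels in $[n_0,n-\Lambda]$ give occurrences of the pattern
at distinct levels not exceeding $n-P$. By Lemma~\ref{twice}, the number
$Y$ of these successful levels is at most $n_1$. There are at least
$\chi n/2$ marked levels in this range. Successive conditioning gives
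\[
\Prob\{Y\le n_1\}\le2^{n_1}\,\mathbb E\,2^{-Y}
\le2^{n_1}(1-p_0/2)^{\chi n/2}.
\]
If $\rho<9^{-n}$, then the image of some trial is interior to $K_n$, and
this trial lies in $I_n$. This proves (\ref{tail}) with
$\theta=p_0\chi/(4\ln9)$.

Only (\ref{holder}), the measurability noted in Section 2, and the
inclusions $y(I(K))\subset K$ at levels up to $n$ have been used. So the
argument applies to $y_d$ for $n\le d$, with the same constants. \eop

\begin{corollary}\label{lp}
Fix an $m\times N$ matrix $A$ and $c\ne0$. Let $\mathcal B$ be the set of
$b\in\mathbb R^m$ for which the program
$\min\{c\cdot y:Ay\le b,\ y\in D\}$ has a unique solution, lying in the
interior of $D$. There are $r_0,\kappa>0$ such that, whenever
$r_0\le r\le\kappa/\xi$, almost every serpentine curve has the following
property: for almost every $b\in\mathcal B$, no limit point of the trials
solves the program.
\end{corollary}

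{\bf Proof.} For almost every $b\in\mathcal B$ exactly $N$ constraints are
active at the solution, and they are linearly independent. There are
finitely many such bases, and each gives a cone $V$ for (A1). For a fixed
basis the map $b\mapsto y^*$ is linear and onto, so the preimage of $E$ is
a null set. Apply Theorem~\ref{main} and Fubini's theorem. \eop

On the Hilbert curve the perturbation takes over the role of
Lemma~\ref{phase}.

\begin{theorem}\label{hilbert}
There are $\kappa>0$ and a null set $E\subset D$, depending only on $c$ and
$V$, with the following property. If (A1) holds, $y^*\notin E$,
$0<\sigma\le1/4$, and $1/\sigma\le r\le\kappa/\xi$, then $\rho>0$ almost
surely in model (M2).
\end{theorem}

{\bf Proof.} Apply Lemma~\ref{pattern} to each of the finitely many
rescaled restrictions of the curve, and take common $P,\tau,\kappa$. For
almost every $y^*$ there are infinitely many $n$ for which $K_{n+P}$ is the
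copy of $\hat K$ in $K_n$. Here $\omega\ge1/8$. Given the past, the ratio
of each split has density $1/(2\sigma)$ on $[1/2-\sigma/2,1/2+\sigma/2]$.
Almost surely $x^*$ is never a trial.

Put $\epsilon=\sigma/64$, and let $\Gamma\ge1/\epsilon$ be a large
constant. Condition on the first $k$ trials. For $n$ as above, regard $W$
as an interval in the original coordinate and denote its length by $w$.
Choose such an $n\ge k$ that all trials made so far are farther than
$\Gamma w$ from $x^*$. Let $[\alpha,\beta]$ be the first interval
containing $x^*$ whose length is at most $\Gamma w$. If there is none, then
$\rho>0$. Otherwise $\beta-\alpha\ge\Gamma w/8$. By (\ref{hit}), the
probability that this interval exists and has an end within
$2\epsilon\Gamma w$ of $x^*$ is at most $1/2$. If it has no such end, the
left end of $W$ has a relative position $\phi\in[\epsilon,1-\epsilon]$ in
$[\alpha,\beta]$.

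In this case $W$ can be reached by a bounded number of splits with ratios
within $\sigma/4$ of $1/2$. Suppose that $\phi\le1/2$; for $\phi>1/2$ the
first split is chosen symmetrically. As the first ratio $t$ runs over
$(1/2,1/2+\sigma/4]$, the new relative position $\phi/t$ sweeps an interval
of length at least $\epsilon\sigma/2$. So it can be made a dyadic fraction
with denominator bounded in terms of $\sigma$. Exact bisections then give
an interval with the same left end as $W$, whose length $\ell$ is at least
$\Gamma w$ times a constant depending on $\sigma$. This interval is reduced
to $W$ by $j=\lfloor\log_2(\ell/w)\rfloor$ splits with the common ratio
$(w/\ell)^{1/j}$. For large $\Gamma$ this ratio is within $\sigma/4$ of
$1/2$. Finally, append the bisections that produce the pattern.

The number of planned splits is bounded independently of $k$ and $n$. So a
fixed tolerance in each ratio keeps all points within $\tau$ of their
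planned positions, in the coordinates of $K_n$. With conditional
probability at least a constant $p_1>0$, therefore, either some interval
containing $x^*$ is never split or the pattern occurs at level $n$.

By L\'evy's zero--one law, almost surely either $\rho>0$ or the pattern
occurs at arbitrarily deep levels. In the second case Lemma~\ref{twice}
gives $\rho>0$. \eop

The upper restriction on $r$ has the right order. The next statement is
essentially Theorems 2 and 3 of \cite{SPF}. Its short proof is given for
the present curves and for the best value found.

\begin{lemma}\label{positive}
If (A1) holds and $r\xi>4H$, then $\bar z=\varphi^*$ in every run of either
model.
\end{lemma}

{\bf Proof.} Otherwise some cube $K$ consists of feasible points with
$\varphi<\bar z$, and $I(K)$ receives no trial. By (\ref{holder}), both
ends of the interval containing $I(K)$ have $z\le H\Delta_i$. Its
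characteristic is thus at least $|I(K)|^{1/N}(1-4H/(r\xi))>0$ at all
iterations. But the selected intervals satisfy $R_t\le2\Delta_t\to0$, a
contradiction. \eop

Thus, for a fixed problem as in Theorem~\ref{main} or~\ref{hilbert} and all
small $\xi$, the threshold beyond which every $r$ succeeds lies between
$\kappa/\xi$ and $4H/\xi$.

\section{Small values of the reliability parameter}

For small $r$ the splits need not be close to bisections, and the preceding
argument does not control them. At certain corners no such control is
necessary.
\begin{enumerate}
\item[(A2)] The first two constraints active at $y^*$, with numbers
$p<q\le m$, are differentiable at $y^*$ relative to their domains. Their
gradients $a$ and $b$ satisfy $a_lb_l<0$ for $1\le l\le N$, and the ratios
$a_l/b_l$ are distinct.
\end{enumerate}
An example is the minimization of $y_1-y_2$ subject to an upper bound on
$y_1+2y_2$ and a lower bound on $2y_1+y_2$, with the vertex inside $D$.

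\begin{theorem}\label{corner}
Fix $a$, $b$, and $r_1>1$. In model (M2), fix also
$0<\sigma<(r_1-1)/(2r_1)$. There are $\kappa>0$ and a null set
$E\subset D$ with the following property. If (A2) holds, $y^*\notin E$, and
$r_1\le r\le\kappa/\xi$, then $\bar z>\varphi^*$ almost surely, in either
model.
\end{theorem}

{\bf Proof.} The idea is to force both ends of the interval containing
$x^*$ to have index $p$ at one scale and index $q$ at a smaller one. The
first change of index then activates Lemma~\ref{freeze}(b). We use the
value of $\omega$ corresponding to $r_1$, and choose the integer $P$ and
the marked levels anew.

{\it The cubes.} As $t$ grows from $0$ to $\infty$, the vector $a+tb$
passes through the interiors of closed orthants $O_0,O_1,\dots,O_N=-O_0$.
Consecutive orthants differ in one sign. There is $\eta>0$ such that
\begin{equation}
\begin{array}{ll}
\max\{a\cdot v,\,b\cdot v\}\ge2\eta\|v\| & \mbox{on every }O_i,\\[2pt]
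a\cdot v\ge2\eta\|v\| & \mbox{on }O_0,\\[2pt]
\min\{-a\cdot v,\,b\cdot v\}\ge2\eta\|v\| & \mbox{on }O_N.
\end{array} \label{orth}
\end{equation}

Inside $K_n$ we build cubes $C_0\supset\dots\supset C_N$ with sides
$\ell_i$ and free vertices $v_i$ such that $C_i\subset v_i+O_i$.
Lemma~\ref{free} gives $C_0$. Given $C_i$, let $C_i'$ be its subcube at
$v_i$ lying $2P$ levels below. If $i<N$, take the edge of $C_i'$ issuing
from $v_i$ along the axis whose sign changes in $O_{i+1}$.
Lemma~\ref{free}, applied to this edge and its other end, gives $C_{i+1}$.
Then
\[
C_i\subset v_{i+1}+(O_i\cup O_{i+1}),\qquad \ell_{i+1}\ge B^{-2P-2}\ell_i.
\]
By (S1), these cubes can be chosen independently of the permutations. Call
$n$ {\it marked} if $y^*\in C_N'$. The construction has bounded depth, so
almost every $y^*$ has infinitely many marked levels.

{\it The indexes.} Let $n$ be marked. At most $2^N$ cubes $K\subset C_0$ of
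side $B^{-P}\ell_i$ have the vertex $v_i$. Let $Z_i$ be the union of their
intervals, and note that $x^*\in Z_i$. For $x\in I(C_0)\setminus Z_i$ and
$v=y(x)-v_i$ we have
\[
\|v\|\ge B^{-P}\ell_i,\qquad
\|y^*-v_i\|\le\sqrt NB^{-2P}\ell_i\le\sqrt NB^{-P}\|v\|.
\]
If $P$ and then $n$ are large, $g_p(x)$ differs from $a\cdot v$ by at most
$\eta\|v\|$. The same holds for $g_q(x)$, where defined, and $b\cdot v$.
The other constraints preceding $G_q$ are satisfied near $y^*$ wherever
they are defined. Put $\kappa=\eta B^{-3P-2}$. From (\ref{orth}) we obtain:
\begin{enumerate}
\item[(a)] all points of $I(C_0)\setminus Z_0$ have index $p$;
\item[(b)] all points of $I(C_N)\setminus Z_N$ have index $q$;
\item[(c)] for $1\le i\le N$, a point $x\in I(C_{i-1})\setminus Z_i$ has
index $p$, or it has index $q$ and $g_q(x)\ge\kappa\ell_{i-1}$.
\end{enumerate}

{\it Good levels.} Put $\epsilon=\omega B^{-N}$. A trial in $Z_i$ is
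{\it early} if it splits an interval of length at least
$\epsilon|I(C_i)|$. A marked level is {\it good} if it has no early trial
for any $i$. We claim that, for large $P$, almost surely infinitely many
levels are good.

In (M1), choose $P_1$ with $3^{-NP_1}<\omega\epsilon$, and let $P>P_1$. Let
$K$ be one of the cubes defining $Z_i$, and let $K'\supset K$ have side
$3^{-P_1}\ell_i$. An early trial in $I(K)$ is farther than $|I(K')|$ from
all previous trials, so it is the first trial in $I(K')$. The position of
the first trial in the interior of $I(K')$ is determined by the
permutations of cubes not contained in $K'$. Given these, (S1) and (S2)
show that $I(K)$ takes each position with probability at most $2^{P_1-P}$.
At most two positions contain a given point. Hence, given $\mathcal G_n$,
the probability of an early trial is at most $(N+1)2^{N+1+P_1-P}$.

In (M2), almost surely $x^*$ is not a trial. Condition on the first $k$
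trials and take a marked $n\ge k$ such that $I_n$ contains none of them. By
(\ref{hit}), the probability of an early trial is at most
$(N+1)2^NB^{-NP}/(\sigma\omega\epsilon)$.

Both bounds are below $1/2$ for large $P$, and L\'evy's zero--one law
proves the claim. If infinitely many levels are good, $x^*$ is not a trial,
since it would be early at all deep marked levels.

{\it The contradiction.} Suppose that infinitely many levels are good and
that $\bar z=\varphi^*$. Then feasible trials accumulate at $x^*$, so the
intervals containing $x^*$ form an infinite nested chain. Take a deep good
level $n$ such that $I_n$ is still without trials after the first feasible
trial.

Let $A_i$ be the first interval of the chain contained in $I(C_i)$. Since
$v_i$ is free, $x^*$ is at distance at least $B^{-N}|I(C_i)|$ from the ends
of $I(C_i)$. So the predecessor of $A_i$ has at least this length, and
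$|A_i|\ge\epsilon|I(C_i)|$. Consequently $A_i$ and all its predecessors are
split outside $Z_i$. By (a) and (b), the ends of $A_0$ have index $p$ and
the ends of $A_N$ have index $q$.

The set $Z_N\cap I(C_N)$ is an interval containing $x^*$, and $A_N$ is
split outside it. The part of $A_N$ not containing $x^*$ therefore consists
of points of index $q$. By Lemma~\ref{freeze}(a), there is $X>0$ such that
$X_q^{\max}\ge X$ from some iteration on.

Now take another good level $n$, so deep that $I_n$ has no trial at that
iteration and $rHB^{-n}/X\le\kappa$. Use the same notation for it. Let $u$
be the first split point of the chain, from $A_0$ on, whose index is not
$p$. The interval split at $u$ precedes $A_N$, and both its ends have index
$p$. For some $i\ge1$ it is contained in $I(C_{i-1})$ and precedes $A_i$.
Hence $u\notin Z_i$, and (c) gives $\nu(u)=q$ and
$z(u)\ge\kappa\ell_{i-1}$. By Lemma~\ref{freeze}(b) with
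$\Delta=\ell_{i-1}$, neither interval adjacent to $u$ is ever split. One of
them contains $x^*$, so the chain is finite. This contradiction completes
the proof. \eop

\section{Conclusions}

The index information algorithm with local tuning has been studied at
solutions lying on the boundary of the feasible region. Under the stated
conditions, and for almost every position of the solution, it has the
following properties:
\begin{description}
\item[--] it almost surely misses the solution, even if the problem is a
linear program or has a single smooth active constraint;
\item[--] the parameter $\xi$ governs its reliability, since the
convergence threshold for $r$ has the exact order $1/\xi$;
\item[--] removing the stopping rule does not prevent the failure, and in
the setting of Theorem~\ref{main} neither does refining the approximation
of the curve;
\item[--] on convex problems its limit points are then not local
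minimizers, so local tuning does not replace a final local search.
\end{description}

The results are asymptotic. The constants $r_0$ and $1/\theta$ supplied by
the proof are very large, and it is not claimed that the particular runs
reported in \cite{SPF} stopped for the reason found here. Two cases remain
open. One is the unperturbed algorithm on a single prescribed curve, where
the proofs have no source of independence between the trials and the
position of $x^*$. The other is the range $1<r<r_0$ for problems that
satisfy (A1) but not (A2).

\end{document}
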